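# Nonparametric confidence sets for the values of a latent variable

Claude

*Autonomous unpublished manuscript*

**Abstract**

A latent variable is measured by $d\ge 3$ manifest variables with unknown loadings and independent centered errors. The error distributions are unknown and may be skewed and different from each other. Bounds on the loadings and on moments up to order four are assumed known. We first study the error distribution of a factor score with positive weights summing to one, assuming that the characteristic functions of the errors decay at least like $1/|s|$ and have no deep valleys. If no weight exceeds $1/2$, this distribution can be estimated in Kolmogorov distance at the rate $(\log n)^2/\sqrt n$, however smooth the errors are. If one weight exceeds $1/2$, it is in general not identifiable. We then construct randomized confidence sets for the latent value of a new individual. Without any condition on characteristic functions, their coverage error given the latent value $z$ is of order at most $(1+|z|)(\log n)^3/\sqrt n$. If no error characteristic function vanishes on an interval, their expected length is asymptotically no larger than that of the best valid confidence set based on complete knowledge of the model.

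*AMS classification:* Primary 62G15; secondary 62G20, 62H25.

*Key words and phrases:* Confidence sets, deconvolution, factor scores, latent variables, rate of convergence.

## 1 Introduction

A test or questionnaire is usually administered in order to learn the value of a latent variable for a particular person. The number of items is limited, so this value cannot be recovered exactly, and it has to be reported with a margin of error. That margin is commonly computed from a normal distribution. If the errors are not normal, the resulting coverage can be wrong, and a larger calibration sample does not repair it.

Kelava, Kohler and Krzyżak (2014) showed that a common factor model can be estimated without parametric assumptions. They assign latent values to the individuals in such a way that these values and the residuals look independent. For nowhere vanishing characteristic functions they prove that the empirical distribution of the assigned values is consistent. This result describes the population. It leaves open how far the score of an individual is from the true value.

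Here we answer this question. The difficulty is that neither the latent values nor the errors are ever observed. Recovering their distributions is a deconvolution problem, which may have a logarithmic rate of convergence or no unique solution. We show that the quantities needed for confidence statements can nevertheless be estimated at an almost parametric rate. Throughout we assume at least three manifest variables and known bounds on loadings and moments.

Our first result concerns linear factor scores and errors whose characteristic functions satisfy a decay condition and a mild shape condition. There is a sharp threshold. If no manifest variable carries more than half of the weight, the distribution function of the score error can be estimated at the rate $(\log n)^2/\sqrt n$. For equal weights and slightly faster decay the logarithm disappears. This holds uniformly over a class in which the latent distribution and the single error distributions are not even identifiable. If one manifest variable carries more than half of the weight, the distribution of the score error is not identifiable in that class either.

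The reason for the threshold is as follows. Information about one error comes from contrasts in which the latent variable cancels. To extract it one divides by the characteristic functions of the other errors. In the characteristic function of the score error one multiplies by them again. The multiplication compensates for the division if the other manifest variables together have enough weight to cancel the given one.

Our second result gives confidence sets whose coverage is correct up to an almost parametric error with no condition on characteristic functions. If no error characteristic function vanishes on an interval, they are also asymptotically as short as the best valid sets, linear or not.

### 1.1 Discussion of related results

Kohler, Müller and Walk (2015) continued the work of Kelava, Kohler and Krzyżak (2014) and proved consistency of latent regression estimates without smoothness assumptions. Both papers build on the identification argument of Kotlarski (1967), which we use near the origin. Rates for the latent density or the single error densities were obtained by Li and Vuong (1998), Comte and Kappus (2015) and Kurisu and Otsu (2022). These rates depend on the decay of the characteristic functions and require a lower bound on that of the latent variable. Capitao-Miniconi, Gassiat and Lehéricy (2025) replace such conditions by light tails of the latent variable and obtain logarithmic rates. Kato, Sasaki and Ura (2021) construct confidence bands for the latent density. Even for known errors, the latent distribution function is in general estimable at the parametric rate only if the errors are very rough, cf. Hall and Lahiri (2008) and Dattner, Goldenshluger and Juditsky (2011).

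One special case of our problem is elementary. For two independent symmetric errors, the sum has the same distribution as the observable difference. Differences are used under symmetry by Delaigle, Hall and Meister (2008), and the corresponding identity for variances is the split-half formula of Rulon (1939). For skewed errors the difference gives only the modulus of the characteristic function of the sum. For general weights even the modulus is not directly observable.

Point predictions of latent values with unknown error distributions are studied by Arellano and Bonhomme (2023) and Ignatiadis et al. (2023). The intervals of Yu and Hoff (2018) and the basic construction of Armstrong, Kolesár and Plagborg-Møller (2022) use normal errors. Wang et al. (2026) construct prediction regions around linear predictors in factor models, and Zheng, Zhou and Zhu (2026) develop conformal inference for latent variables with a specified forward model. We know of no earlier result on the threshold $1/2$, or on almost parametric coverage errors with a fixed number of manifest variables and unknown skewed errors.

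Several of our tools are borrowed. Minimum distance estimation with characteristic functions, and identification in the presence of zeros, appear in Neumann (2007); see also Evdokimov and White (2012). The logarithmic weight in our distance follows Neumann and Reiß (2009). The reduction of expected length to a family of testing problems is due to Pratt (1961). The lower bounds use oscillating perturbations as in Fan (1991).

### 1.2 Notation

We write $|x|$ for the maximum norm, $\varphi_\xi$ for the characteristic function of $\xi$, and $\|\cdot\|_\infty$ for the supremum norm. We set $\ell(s)=\log(e+s)$ and assume $n\ge2$. Unless stated otherwise, $c,c_0,c_1,\dots$ are positive constants depending only on the parameters $d,K,L,\beta,\alpha$ introduced below, and $c$ may change from line to line. All error bounds for our estimates hold pathwise in terms of one measurable random variable. So approximate minimizers may be chosen arbitrarily, with expectations and probabilities read as outer ones if necessary.

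### 1.3 Outline

Section 2 treats the error distribution of a factor score. Section 3 treats general confidence sets. Section 4 contains the proofs.

## 2 Estimation of the error distribution of a factor score

In a factor model with simple structure each latent variable has its own block of manifest variables. We consider one such block,
$$X^{(j)}=a_jZ+\epsilon_j\qquad(j=1,\dots,d),\tag{1}$$
where $d\ge3$, $a_1=1$, the variables $Z,\epsilon_1,\dots,\epsilon_d$ are independent, and $\mathbf E\epsilon_j=0$. A *model* $P$ consists of the vector $a$ and the distributions of these $d+1$ variables. For given $K\ge1$ let $\mathcal P$ be the set of models with
$$K^{-1}\le|a_j|\le K,\qquad \mathbf EZ^2\ge K^{-1},\qquad \mathbf EZ^4\le K,\qquad \mathbf E\epsilon_j^4\le K .$$
We observe independent copies $X_1,\dots,X_n$ of $X=(X^{(1)},\dots,X^{(d)})$. Their empirical distribution is $\mu_n$.

For positive weights $w_1,\dots,w_d$ with sum one consider the score
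$$S_w=\sum_{j=1}^d w_j\frac{X^{(j)}}{a_j}=Z+\sum_{j=1}^dw_j\frac{\epsilon_j}{a_j},$$
and let $F_w$ be the distribution function of $S_w-Z$. The score of Bartlett (1937) has $w_j$ proportional to $a_j^2/\mathbf E\epsilon_j^2$. If $F_w$ is continuous and $F_w(q_2)-F_w(q_1)=1-\alpha$, then $[S_w-q_2,S_w-q_1]$ contains $Z$ with probability $1-\alpha$, conditionally on every value of $Z$. We want to estimate $F_w$.

Let $L\ge d$, $\beta\ge1$ and $\eta=1/(4dK^2)$. Let $\mathcal R$ be the set of models in $\mathcal P$ such that for all $j$ and all $s\ge0$
$$|\varphi_{\epsilon_j}(s)|\le L(1+s)^{-\beta}\tag{2}$$
and
$$\sup_{u\ge s}|\varphi_{\epsilon_j}(u)|\le L\max_{s-\eta\le u\le s}|\varphi_{\epsilon_j}(u)|.\tag{3}$$
No further condition is imposed on $Z$.

**Remark 1.** Condition (2) is only an upper bound. For suitable $L$ it holds with $\beta=1$ for every density of bounded variation. Condition (3) excludes deep valleys: after being small on a whole interval, the characteristic function must not return to a much higher level. It holds for suitable $L$ whenever $|\varphi_{\epsilon_j}|$ lies between two positive multiples of a nonincreasing function on $[0,\infty)$. This covers the ordinary smooth and supersmooth errors of deconvolution theory, for instance normal, Laplace, logistic and centered gamma errors. Zeros are allowed, and (3) also holds for uniform errors. Different errors may be of different types.

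For two distributions on $\mathbb R^d$ with finite second moments and characteristic functions $\psi,\tilde\psi$ define the distance
$$\rho=\sup_{t\in\mathbb R^d}\frac{|\psi(t)-\tilde\psi(t)|}{\ell(|t|)}+\max_j\sup_{|t|\le1}|\partial_j(\psi-\tilde\psi)(t)|+\max_{j\ne k}|\partial_j\partial_k(\psi-\tilde\psi)(0)| .$$
In $\rho(P,\tilde P)$ and $\rho(P,\mu_n)$ a model stands for the distribution of $X$ under that model. Put
$$W=\Big\{w:\ \sum_jw_j=1,\quad \frac1L\le w_j\le\frac12\ \text{ for all } j\Big\}.$$
We call $w\in W$ *balanced* if all weights are equal or if some of them sum to exactly $1/2$. We will also use the condition
$$\beta>1\quad\text{and}\quad 2\max_jw_j+\min_jw_j\le1,\tag{4}$$
whose second part holds for equal weights.

The following stability result is the basis of our rates of convergence.

**Lemma 1.** *Let $P\in\mathcal R$, $\tilde P\in\mathcal P$, $w\in W$, and let $\delta>0$ satisfy $\rho(P,\tilde P)\le\delta$. Let $\tilde G$ be the distribution function of $\sum_jw_j\tilde\epsilon_j/a_j$, where the $\tilde\epsilon_j$ are the errors of $\tilde P$ and the $a_j$ are the loadings of $P$.*

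*a) If $\tilde P\in\mathcal R$ or $w$ is balanced, then $\|\tilde G-F_w\|_\infty\le c\,\delta\,\ell(1/\delta)^2$.*

*b) If $\tilde P\in\mathcal R$ and (4) holds, then $\|\tilde G-F_w\|_\infty\le c\,\delta$.*

To define the estimate, choose $\hat P\in\mathcal R$ with
$$\rho(\hat P,\mu_n)\le\inf_{\tilde P\in\mathcal R}\rho(\tilde P,\mu_n)+\frac1n .\tag{5}$$
Let $\hat a$ be its vector of loadings, and let $\hat F_w$ be the function $F_w$ computed in the model $\hat P$.

**Theorem 1.** *We have*
$$\sup_{P\in\mathcal R}\mathbf E\sup_{w\in W}\|\hat F_w-F_w\|_\infty\le c\,\frac{(\log n)^2}{\sqrt n}.$$
*If $\beta>1$ and the inner supremum is restricted to the weights satisfying (4), the bound improves to $c/\sqrt n$.*

**Corollary 1.** *Let $P\in\mathcal R$ and $0<\alpha<1$. Let $w\in W$ and $\hat q_1<\hat q_2$ depend on the data in any way such that $\hat F_w(\hat q_2)-\hat F_w(\hat q_1)=1-\alpha$. For a new individual $(Z,X)$ put $\hat S=\sum_jw_jX^{(j)}/\hat a_j$. Then*
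$$\mathbf E\sup_{z\in\mathbb R}\frac{\big|\mathbf P\{z\in[\hat S-\hat q_2,\hat S-\hat q_1]\mid Z=z,X_1,\dots,X_n\}-(1-\alpha)\big|}{1+|z|}\le c\,\frac{(\log n)^2}{\sqrt n}.$$
*If (4) always holds, the factor $(\log n)^2$ can be omitted.*

For large $K$ and $L$ the class $\mathcal R$ contains normal errors with unknown scale, so no rate faster than $1/\sqrt n$ is possible in Theorem 1. The next theorem shows that neither the bound $1/2$ nor condition (3) can be removed.

**Theorem 2.** *Let $w$ have positive entries with sum one, and put $w_*=\max_jw_j$. In each of the following statements $K$ and $L$ are sufficiently large, and all loadings may be assumed to equal one.*

*a) If $w_*>1/2$, there are two models in $\mathcal R$ with the same distribution of $X$ and different $F_w$. Moreover, there is $c(w)>0$ such that for every $n$ and every estimate $F_n$*
$$\sup_P\mathbf E\|F_n-F_w\|_\infty\ge c(w),$$
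*where the supremum is over those models in $\mathcal R$ for which $\varphi_X$ vanishes nowhere.*

*b) Let $w_*>1/2$ and $(1-w_*)/(2w_*)<\theta<1/2$. Consider the models in $\mathcal R$ in which $Z$ is normal and*
$$\tfrac12e^{-s^2/(2w_j)}\le\varphi_{\epsilon_j}(s)\le e^{-s^2/(2w_j)}\qquad(s\in\mathbb R,\ j=1,\dots,d).$$
*For all large $n$, every estimate satisfies $\sup_P\mathbf E\|F_n-F_w\|_\infty\ge n^{-\theta}$ over these models.*

*c) For equal weights there are two models in $\mathcal P$ which satisfy (2) and have the same distribution of $X$ but different $F_w$.*

**Remark 2.** The models in part a) differ only in the distribution of one error. So the single error distributions are not identifiable in $\mathcal R$. Neither is the latent distribution: if all loadings are one and all $\varphi_{\epsilon_j}$ vanish outside $[-1,1]$, then the distribution of $X$ does not involve $\varphi_Z$ outside $[-d,d]$. Theorem 1 therefore cannot be deduced from convergence rates for these distributions. Part b) shows that the threshold for the almost parametric rate persists for errors of normal type.

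## 3 Confidence sets for the value of the latent variable

We now work in the whole class $\mathcal P$ and allow arbitrary confidence sets. Fix $0<\alpha<1$. A *rule* is a measurable function $\chi:\mathbb R^d\times\mathbb R\to[0,1]$. It assigns to an individual with manifest vector $x$ the set $\{z:\chi(x,z)\ge U\}$, where $U$ is an independent uniform variable on $[0,1]$. Its coverage probability given $Z=z$ and its expected Lebesgue measure are
$$\mathrm{cp}(P,\chi,z)=\mathbf E\,\chi(az+\epsilon,z)\quad\text{and}\quad\mathrm{len}(P,\chi)=\int\mathbf E\,\chi(X,z)\,dz .$$
For a rule depending on the sample, these are conditional quantities for a new individual given the sample. Our benchmark is the shortest length available when $P$ is known,
$$\lambda(P)=\inf\{\mathrm{len}(P,\chi):\ \mathrm{cp}(P,\chi,z)\ge1-\alpha\ \text{ for all }z\}.$$

We require a rule to be accurate under every model, with a tolerance that grows with the distance of that model from the data. Choose $\Lambda_n>0$ with $\Lambda_n\to\infty$ and $\Lambda_n/\sqrt n\to0$, for instance $\Lambda_n=(\log n)^3$, and put
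$$r_n(\tilde P)=\Lambda_n\big(\rho(\tilde P,\mu_n)+n^{-1/2}\big).$$
Let $\mathcal A_n$ be the set of rules with
$$|\mathrm{cp}(\tilde P,\chi,z)-(1-\alpha)|\le(1+|z|)\,r_n(\tilde P)\qquad\text{for all }\tilde P\in\mathcal P,\ z\in\mathbb R.\tag{6}$$
It contains the constant $1-\alpha$. Let $\chi_n$ minimize over $\mathcal A_n$, up to $1/n$, the criterion
$$\sup_{\tilde P\in\mathcal P}\big(\mathrm{len}(\tilde P,\chi)-r_n(\tilde P)\big).\tag{7}$$
This definition does not involve $L$ or $\beta$. Coverage is built into (6). What has to be proved is that (6) leaves room for short sets.

**Theorem 3.** *a) We have*
$$\sup_{P\in\mathcal P}\mathbf E\sup_{z\in\mathbb R}\frac{|\mathrm{cp}(P,\chi_n,z)-(1-\alpha)|}{1+|z|}\le c\,\frac{\Lambda_n}{\sqrt n}$$
*and $\sup_{P\in\mathcal P}\mathbf P\{\mathrm{len}(P,\chi_n)>c\}\to0$.*

*b) Let $P\in\mathcal P$, and assume that no $\varphi_{\epsilon_j}$ vanishes identically on an interval of positive length. Then*
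$$\mathrm{len}(P,\chi_n)\le\lambda(P)+o_{\mathbf P}(1).$$

*c) Let $P\in\mathcal R$ and $\Lambda_n/(\log n)^2\to\infty$. Then for every balanced $w\in W$ and all $q_1<q_2$ with $F_w(q_2)-F_w(q_1)=1-\alpha$,*
$$\mathrm{len}(P,\chi_n)\le q_2-q_1+O_{\mathbf P}(\Lambda_n/\sqrt n).$$

**Remark 3.** The assumption of part b) holds if $\varphi_X$ vanishes nowhere, which is the condition of Kelava, Kohler and Krzyżak (2014). It also holds if the errors have an exponential moment, because their characteristic functions are then analytic. Parts a) and b) require no densities.

**Remark 4.** Both procedures are defined by infinite-dimensional optimization problems, and we make no claim about their computation. The sets of Theorem 3 are randomized and need not be intervals. Part b) gives no rate. We do not know whether the logarithmic factor in Theorem 1 is needed when (4) fails.

## 4 Proofs

### 4.1 Auxiliary results

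**Lemma 2.** *The random variable $D_n=\rho(P,\mu_n)$ satisfies $\mathbf ED_n\le c/\sqrt n$ for all $P\in\mathcal P$.*

**Proof.** We use the bracketing maximal inequality (van der Vaart (1998), Corollary 19.35). For a class $\mathcal H$ with envelope $H$ it states that
$$\mathbf E\sup_{h\in\mathcal H}\Big|\int h\,d\mu_n-\mathbf Eh(X)\Big|\le\frac c{\sqrt n}\int_0^{\|H\|_2}\sqrt{\log N_{[\,]}(\zeta,\mathcal H,L_2(\mathbf P_X))}\,d\zeta .$$
Let $R\ge e$. The functions $\cos(t^Tx)$ and $\sin(t^Tx)$ with $|t|\le R$ are bounded by one and Lipschitz in $t$ with constant $d|x|$. Their bracketing numbers are therefore at most $(cR/\zeta)^d$, and the above bound is at most $c\sqrt{\log R/n}$. Apply this with $R_k=\exp(2^k)$, $k\ge0$. Since $\ell\ge1$, and $\ell(|t|)\ge2^{k-1}$ for $|t|>R_{k-1}$, the first term of $D_n$ has expectation at most $cn^{-1/2}\sum_k2^{-k/2}$.

For the second term use the functions $x_j\cos(t^Tx)$ and $x_j\sin(t^Tx)$ with $|t|\le1$. They have envelope $1+|x|$ and Lipschitz constant $d|x|^2$, and $\mathbf E|X|^4\le c$. The third term is handled by bounding the variance of $X^{(j)}X^{(k)}$. □

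For two models $P,\tilde P$ we write from now on
$$f_j(u)=\varphi_{\epsilon_j}(u/a_j),\qquad\tilde f_j(u)=\varphi_{\tilde\epsilon_j}(u/a_j),\qquad\omega=K\eta=\frac1{4dK}.$$
Both $f_j$ and $\tilde f_j$ are scaled with the loadings of $P$. The next lemma eliminates the latent variable.

**Lemma 3.** *Let $P,\tilde P\in\mathcal P$, $\delta>0$ and $\rho(P,\tilde P)\le\delta$. Then $|\tilde a-a|\le c\delta$. There is $c_0>0$ such that for all $u\in\mathbb R^d$ with $|\sum_ju_j|\le d\omega$ and $|u|\le c_0/\delta$,*
$$\Big|\prod_j\tilde f_j(u_j)-\prod_jf_j(u_j)\Big|\le c\,\delta\Big(\min\{|u|,\ell(|u|)\}+|u|\prod_j|f_j(u_j)|\Big).\tag{8}$$

**Proof.** For $j\ge2$ and $k\notin\{1,j\}$ we have
$$a_j=\mathbf E\{X^{(j)}X^{(k)}\}/\mathbf E\{X^{(1)}X^{(k)}\},$$
and the denominator has modulus at least $K^{-2}$. The same holds under $\tilde P$, which gives the first assertion.

Let $\psi,\tilde\psi$ be the characteristic functions of $X$ in the two models, and let $g,\tilde g$ be those of $Z$. For $|x|\le1/(2K)$ the moment bounds give $|g(x)|\ge1/2$ and $|\psi(x,0,\dots,0)|\ge1/4$. Because $\mathbf E\epsilon_2=0$,
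$$\frac{g'(x)}{g(x)}=\frac{\partial_2\psi(x,0,\dots,0)}{a_2\,\psi(x,0,\dots,0)} .$$
The same holds under $\tilde P$, so the two logarithmic derivatives differ by at most $c\delta$. Integrating, and using $|e^A-e^B|\le|A-B|$ for $\operatorname{Re}A,\operatorname{Re}B\le0$, we get
$$|\tilde g(x)-g(x)|\le c\delta|x|\qquad(|x|\le1/(2K)).$$

Now put $t_j=u_j/a_j$, $x=\sum_ju_j$ and $\tilde x=\sum_j\tilde a_jt_j$. Then $|x|\le1/(4K)$, and $|\tilde x-x|\le c\delta|u|\le1/(4K)$ if $c_0$ is small. Hence $|\tilde g(\tilde x)|\ge1/2$ and $|\tilde g(\tilde x)-g(x)|\le c\delta|u|$. The first two terms of $\rho$ give $|\tilde\psi(t)-\psi(t)|\le c\delta\min\{|u|,\ell(|u|)\}$. Thus (8) follows from
$$\tilde g(\tilde x)\Big(\prod_j\tilde f_j(u_j)-\prod_jf_j(u_j)\Big)=\tilde\psi(t)-\psi(t)+\big(g(x)-\tilde g(\tilde x)\big)\prod_jf_j(u_j).\qquad\square$$

For $y\ge0$ and $\Delta>0$ we say that $H(y,\Delta)$ holds if
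$$\Big|\prod_j\tilde f_j(u_j)-\prod_jf_j(u_j)\Big|\le\Delta\qquad\text{whenever }|u|\le y\text{ and }\Big|\sum_ju_j\Big|\le d\omega .$$
The next lemma passes from products to single factors. It moves along the frequency axis in short steps which avoid the small values of the characteristic functions.

**Lemma 4.** *Assume $H(y,\Delta)$. Let $j\ne k$ and $m_j,m_k\in(0,1]$. Suppose that for each $s\in[0,y]$ the set $[s-\omega,s]\cap[0,\infty)$ contains a point where $|f_j|\ge m_j$ and a point where $|f_k|\ge m_k$. There is $c_1>0$ such that*
$$\gamma:=\frac{\Delta(1+y)}{m_jm_k}\le c_1$$
*implies*
$$|\tilde f_j(u)-f_j(u)|\le c\,\gamma\,\big(|f_j(u)|+m_j\big)\qquad(|u|\le y).$$

**Proof.** By conjugation we may assume $u\ge0$. Put $N=\lceil u/\omega\rceil+1$, $s_i=\min\{i\omega,u\}$ and $p_0=0$. For $i=1,\dots,N$ choose nonnegative $p_i,q_i\in[s_i-\omega,s_i]$ with $|f_j(p_i)|\ge m_j$ and $|f_k(q_i)|\ge m_k$. Set
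$$A_i=\frac{\tilde f_j(p_i)}{f_j(p_i)},\qquad B_i=\frac{\tilde f_k(-q_i)}{f_k(-q_i)} .$$
We have $|p_{i-1}-q_i|\le2\omega$ and $|p_i-q_i|\le\omega$. Applying $H(y,\Delta)$ to vectors which vanish outside the coordinates $j$ and $k$, we see that $A_{i-1}B_i$ and $A_iB_i$ are within $\Delta/(m_jm_k)$ of one. Since $A_0=1$,
$$B_N=\prod_{i=1}^N(A_{i-1}B_i)\Big/\prod_{i=1}^{N-1}(A_iB_i).$$
As $N\le c(1+y)$, this gives $|B_N-1|\le c\gamma\le1/2$ for small $c_1$. One more application of $H(y,\Delta)$, with the coordinates $u$ and $-q_N$, yields
$$|\tilde f_j(u)B_N-f_j(u)|\le\Delta/m_k\le\gamma m_j .$$
The assertion follows. □

### 4.2 Proof of Lemma 1

Put $T=c_0/\delta$. If $T<1$ the assertions are trivial, so let $T\ge1$. Define
$$\Phi(s)=\prod_jf_j(w_js),\qquad\tilde\Phi(s)=\prod_j\tilde f_j(w_js).$$
These are the characteristic functions of $F_w$ and $\tilde G$. By (2) we have $|f_j(u)|\le c(1+|u|)^{-\beta}$, and $f_j$ satisfies (3) with $\omega$ in place of $\eta$. If $\tilde P\in\mathcal R$, the same is true of $\tilde f_j$.

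Fix $s\in[0,T]$. Since $|u|\prod_j|f_j(u_j)|\le c$, Lemma 3 shows that $H(s,\Delta)$ holds with $\Delta=c\delta\ell(s)$. Let $\nu=0$ in case a) and $\nu=\beta-1$ in case b), and put
$$b=\Delta(1+s)^{-\nu},\qquad M_j=\sup_{u\ge w_js}|f_j(u)|,\qquad\Pi=\prod_jM_j .$$
Note that $|\Phi(s)|\le\Pi$. By (3) and $f_j(0)=1$,
$$\text{for }0\le y\le w_js\text{ there is }v\in[y-\omega,y]\cap[0,\infty)\text{ with }|f_j(v)|\ge M_j/L.\tag{9}$$
The first three of the following four steps establish
$$|\tilde\Phi(s)-\Phi(s)|\le c\,b .\tag{10}$$
The normalization $a_1=1$ is no longer needed, so we relabel the coordinates such that $w_1\ge\dots\ge w_d$. In the first two steps we assume $\Pi\ge c_2b$ for a sufficiently large constant $c_2$, and we write $\gamma=b/\Pi$.

*Step 1: the factors with index $k\ge2$.* Since $d\ge3$, there is an index $i\notin\{1,k\}$. As $w_i\ge1/L$,
$$\Pi\le M_1M_kM_i\le c\,M_1M_k(1+s)^{-\beta}.$$
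Apply Lemma 4 to $f_k$, with $f_1$ as the second function, $y=w_ks$, $m_k=M_k/L$ and $m_1=M_1/L$. Its hypothesis holds by (9), because $w_k\le w_1$. Furthermore
$$\frac{\Delta(1+y)}{m_1m_k}\le c\,\frac{\Delta(1+s)^{1-\beta}}\Pi\le c\gamma,$$
which is at most $c_1$ for large $c_2$. We obtain
$$|\tilde f_k(u)-f_k(u)|\le c\gamma\big(|f_k(u)|+M_k\big)\qquad(|u|\le w_ks,\ k\ge2).\tag{11}$$

*Step 2: the factor with the largest weight.* Let $J=\{2,\dots,d\}$ in case a) and $J=\{2,\dots,d-1\}$ in case b). Then $w_J:=\sum_{k\in J}w_k\ge w_1$. This is the point where $w_1\le1/2$, respectively (4), is used.

For $k\in J$ put $y_k=w_ks\,w_1/w_J\le w_ks$. By (9) there are nonnegative $v_k\in[y_k-\omega,y_k]$ with $|f_k(v_k)|\ge M_k/L$. By (11),
$$B:=\prod_{k\in J}\frac{\tilde f_k(-v_k)}{f_k(-v_k)}\quad\text{satisfies}\quad|B-1|\le c\gamma\le\frac12 .$$
Consider the vector with first coordinate $w_1s$, coordinates $-v_k$ for $k\in J$, and zero elsewhere. Since $\sum_{k\in J}y_k=w_1s$, its coordinate sum lies in $[0,d\omega]$. Hence $H(s,\Delta)$ gives
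$$|\tilde f_1(w_1s)B-f_1(w_1s)|\le\frac{c\,\Delta}{\prod_{k\in J}M_k}\le c\gamma M_1 .$$
In case b) the last inequality uses $M_d\le c(1+s)^{-\nu}$.

Together with (11) this shows $|\tilde f_j(w_js)-f_j(w_js)|\le c\gamma M_j$ for all $j$. Since $|f_j(w_js)|\le M_j$, expanding the product gives $|\tilde\Phi(s)-\Phi(s)|\le c\gamma\Pi=cb$.

*Step 3: the case $\Pi<c_2b$.* Suppose first that $\tilde P\in\mathcal R$, and define $\tilde\Pi$ from the $\tilde f_j$ in the same way as $\Pi$. If $\tilde\Pi\ge c_2b$, Steps 1 and 2 apply with $f_j$ and $\tilde f_j$ interchanged, because $H(s,\Delta)$ is symmetric. Otherwise both $|\Phi(s)|$ and $|\tilde\Phi(s)|$ are at most $c_2b$. In either case (10) holds.

It remains to treat balanced weights in case a), where $b=\Delta$. It suffices to prove $|\tilde\Phi(s)|\le c(\Pi+\Delta)$.

If some of the weights sum to $1/2$, there are signs with $\sum_j\pm w_js=0$. Changing signs does not alter the moduli of characteristic functions, so $H(s,\Delta)$ yields $|\tilde\Phi(s)|\le\Pi+\Delta$.

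If the weights are equal, $H(s,\Delta)$ yields
$$|\tilde f_j(s/d)\tilde f_k(s/d)|\le M_jM_k+\Delta\qquad(j\ne k).$$
If $M_jM_k<\Delta$ for some pair, then $|\tilde\Phi(s)|\le2\Delta$. Otherwise we multiply these inequalities over the pairs $(1,2),(2,3),\dots,(d,1)$ and get $|\tilde\Phi(s)|^2\le2^d\Pi^2$. This completes the proof of (10).

*Step 4: inversion.* Since $|\Phi(s)|\le c(1+|s|)^{-3}$, the function $F_w$ has a density bounded by $c$. Esseen's smoothing inequality (Feller (1971), Section XVI.3) states that
$$\|\tilde G-F_w\|_\infty\le\frac2\pi\int_0^T\frac{|\tilde\Phi(s)-\Phi(s)|}s\,ds+\frac{24\|F_w'\|_\infty}{\pi T}.$$
For $s\le d\omega$ we apply (8) with $u=sw$ and find that the integrand is at most $c\delta$. For larger $s$ we use (10). Thus
$$\|\tilde G-F_w\|_\infty\le c\delta+c\delta\int_{d\omega}^T\frac{\ell(s)}{s(1+s)^\nu}\,ds .$$
The integral is at most $c\,\ell(1/\delta)^2$ for $\nu=0$ and at most $c$ for $\nu>0$. □

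### 4.3 Proof of Theorem 1 and Corollary 1

Consider any model in $\mathcal R$, and coefficients $b_j,b_j'$ with moduli in $[1/(KL),K]$. We claim that for all $x,y\in\mathbb R$
$$\Big|\mathbf P\Big\{\sum_jb_j\epsilon_j\le x\Big\}-\mathbf P\Big\{\sum_jb_j'\epsilon_j\le x+y\Big\}\Big|\le c\,(|b-b'|+|y|).\tag{12}$$
Indeed, by (2) any sum of at least two of the terms has a density bounded by $c$. Change the coefficients one at a time, and condition on the error whose coefficient is changed. At least two terms remain, so the $j$-th change alters the probability by at most $c|b_j-b_j'|\,\mathbf E|\epsilon_j|$. The shift alters it by at most $c|y|$.

By (5) we have $\rho(P,\hat P)\le\delta:=2D_n+1/n$. Apply Lemma 1 with $\tilde P=\hat P$. By Lemma 3, and by (12) in the model $\hat P$, the function $\tilde G$ of that lemma satisfies $\|\tilde G-\hat F_w\|_\infty\le c\delta$. Since $\delta\ge1/n$, we obtain simultaneously for all $w\in W$
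$$\|\hat F_w-F_w\|_\infty\le c\,\delta\,\ell(n)^2,$$
without the factor $\ell(n)^2$ under (4). Lemma 2 now gives Theorem 1.

Given the data and $Z=z$,
$$\hat S-z=\sum_j\frac{w_j}{\hat a_j}\epsilon_j+z\sum_jw_j\Big(\frac{a_j}{\hat a_j}-1\Big).$$
By (12) the distribution function of this variable is within $c(1+|z|)\delta$ of $F_w$. Hence the coverage error is at most $2\|\hat F_w-F_w\|_\infty+c(1+|z|)\delta$, which proves Corollary 1. □

### 4.4 Proof of Theorem 2

All loadings are one, and we may assume $w_1=w_*$. We use the usual two-point bound: if two models have targets $F^0,F^1$, and their sample distributions have total variation distance $V$, then every estimate has risk at least $\frac12(1-V)\|F^0-F^1\|_\infty$ under one of them.

Let $\kappa$ be the characteristic function of the density proportional to $(\sin(x/8)/x)^8$. This density has a finite fourth moment. The function $\kappa$ is a normalized eightfold convolution power of the indicator of $[-1/8,1/8]$. So it is even, nonincreasing on $[0,\infty)$, positive on $(-1,1)$ and zero elsewhere. Let $p_r$ be the density with characteristic function $\kappa(\cdot/r)$.

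*Proof of a).* Put $\tau=(w_1-1/2)/2<1/4$. Let $Z$ have density $p_\tau$, and let $\epsilon_j$ have density $p_{w_j}$ for $j\ge2$. In model $b\in\{0,1\}$ let $\epsilon_1$ have density
$$\tfrac12p_1(x)+\tfrac12p_\tau(x)\big(1+b\cos(x/2)\big).$$
Its characteristic function is$$\frac12\kappa(u)+\frac12\kappa\Big(\frac u\tau\Big)+\frac b4\Big(\kappa\Big(\frac{u-1/2}\tau\Big)+\kappa\Big(\frac{u+1/2}\tau\Big)\Big).$$
This function is bounded away from zero on $[0,3/4]$ and nonincreasing on $[3/4,\infty)$. Hence both models belong to $\mathcal R$ for large $K$ and $L$.

The product $\varphi_Z(\sum_jt_j)\prod_{j\ge2}\varphi_{\epsilon_j}(t_j)$ vanishes unless $|t_1|<1-w_1+\tau=1/2-\tau$. On this range $\varphi_{\epsilon_1}$ does not depend on $b$, so the distribution of $X$ does not either. At $s=1/(2w_1)<1$ the characteristic functions of the two score errors differ by $\kappa(s)^{d-1}/4>0$.

For the second assertion, mix each of the $d+1$ distributions with the standard normal distribution, giving the latter the weight $\zeta\in(0,1/2]$. All characteristic functions become strictly positive, and the models belong to $\mathcal R$ with constants independent of $\zeta$. We have $V\le2n(d+1)\zeta$, while each target moves by at most $d\zeta$. Now let $\zeta\to0$.

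*Proof of b).* Write $\phi_v$ for the density of $N(0,v)$. Let $Z\sim N(0,v)$ and $G_j\sim N(0,1/w_j)$. Put $\epsilon_j=G_j$ for $j\ge2$ and $\epsilon_1=G_1+\xi$, where all variables are independent. With probability $1/2$ let $\xi=0$. Otherwise let $\xi$ have density $\phi_v$ in model 0, and density
$$\phi_v(x)\,\frac{1+\cos(ux)}{1+e^{-vu^2/2}}$$
in model 1. In both models $1/2\le\varphi_\xi\le1$. So they belong to the stated class, with $K$ and $L$ independent of $u$.

The vector $(X^{(2)},\dots,X^{(d)})$ has the same distribution in both models. The residual $X^{(1)}-\mathbf E\{Z\mid X^{(2)},\dots,X^{(d)}\}$ is independent of this vector. It is the sum of $\xi$ and an independent centered normal variable with variance
$$\sigma^2=\frac1{w_1}+\frac1{1-w_1+1/v}.$$
Put $\sigma_*^2=v\sigma^2/(v+\sigma^2)<v$. The convolution of $\phi_v(x)\cos(ux)$ with $\phi_{\sigma^2}$ is bounded in modulus by $e^{-\sigma_*^2u^2/2}\phi_{v+\sigma^2}$. Hence the two densities of the residual differ by at most $e^{-\sigma_*^2u^2/2}\phi_{v+\sigma^2}$. The density in model 0 is at least $\phi_{v+\sigma^2}/2$. So the $\chi^2$-divergence for one observation is at most $2e^{-\sigma_*^2u^2}$. With $u^2=\log(8n)/\sigma_*^2$ it is at most $1/(4n)$, and therefore $V\le\frac12(e^{1/4}-1)^{1/2}<1/2$.

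The score error is the sum of $w_1\xi$ and an independent standard normal variable. For large $n$ its two characteristic functions differ at $s=u/w_1$ by at least
$$\tfrac15e^{-s^2/2}=\tfrac15(8n)^{-\theta_v},\qquad\text{where }\theta_v=\frac1{2w_1^2\sigma_*^2}.$$
As $v\to\infty$ we have $\theta_v\to(1-w_1)/(2w_1)$. Fix $v$ with $\theta_v<\theta$. The score errors have normal tail bounds uniformly in $u$, so the difference of the characteristic functions is at most
$$s\int|F^1-F^0|\,dx\le s\big(2\log n\,\|F^1-F^0\|_\infty+O(1/n)\big).$$
Since $s=O(\sqrt{\log n})$, it follows that $n^\theta\|F^1-F^0\|_\infty\to\infty$. The two-point bound gives the assertion.

*Proof of c).* Put $\tau=1/(2d+2)$. Let $Z$ have density $p_\tau$, and let every error have density $p_\tau(x)(1+\cos(x+\vartheta))$. Its characteristic function is
$$\kappa\Big(\frac u\tau\Big)+\frac{e^{i\vartheta}}2\kappa\Big(\frac{u+1}\tau\Big)+\frac{e^{-i\vartheta}}2\kappa\Big(\frac{u-1}\tau\Big).$$
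So the errors are centered and satisfy (2).

Expand $\varphi_X(t)$ into terms indexed by $\sigma\in\{-1,0,1\}^d$. The term with index $\sigma$ carries the factor $e^{-i\vartheta\sum_j\sigma_j}$. It vanishes unless $|t_j-\sigma_j|<\tau$ for all $j$ and $|\sum_jt_j|<\tau$, and these conditions force $\sum_j\sigma_j=0$. Hence $\varphi_X$ does not depend on $\vartheta$. But the characteristic function of the score error at $s=d$ equals $2^{-d}e^{-id\vartheta}$. Take $\vartheta=0$ and $\vartheta=\pi/d$. □

### 4.5 Proof of Theorem 3

The coverage bound follows from (6) with $\tilde P=P$, because $\mathbf Er_n(P)\le c\Lambda_n/\sqrt n$ by Lemma 2. The statements on length are proved in five steps.

*Step 1: comparison with stable rules.* Call a rule $\chi$, which may depend on $P$, *$C$-stable* if for all $\tilde P\in\mathcal P$ and all $z$, with $\delta=\rho(P,\tilde P)+n^{-1/2}$,
$$|\mathrm{cp}(\tilde P,\chi,z)-(1-\alpha)|\le C(1+|z|)\delta\quad\text{and}\quad\mathrm{len}(\tilde P,\chi)\le\mathrm{len}(P,\chi)+C\delta .$$
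By Lemma 2 the event $\{C(1+\sqrt nD_n)\le\Lambda_n\}$ has probability at least $1-cC/\Lambda_n$. On this event the triangle inequality gives $C\delta\le r_n(\tilde P)$ for all $\tilde P$. So a $C$-stable rule $\chi$ belongs to $\mathcal A_n$, and its criterion (7) is at most $\mathrm{len}(P,\chi)$. Taking $\tilde P=P$ in the criterion of $\chi_n$, we obtain on this event
$$\mathrm{len}(P,\chi_n)\le\mathrm{len}(P,\chi)+r_n(P)+\frac1n .\tag{13}$$

*Step 2: proof of c).* Let $\chi(x,z)$ be the indicator of $q_1\le\sum_jw_jx_j/a_j-z\le q_2$. Its length is $q_2-q_1$ in every model. Under $\tilde P$, given the latent value $z$, the middle term equals
$$\sum_jw_j\tilde\epsilon_j/a_j+z\sum_jw_j(\tilde a_j/a_j-1).$$
By Lemma 1 a) for balanced weights, the distribution function of the first sum is within $c\delta(\log n)^2$ of the Lipschitz function $F_w$. By Lemma 3 the second term has modulus at most $c|z|\delta$. So $\chi$ is $c(\log n)^2$-stable, and (13) proves c).

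*Step 3: a stable rule for every model.* Let $\tau=\min\{d\omega/2,\sqrt{\alpha/K}\}$ and $k(y)=(\sin(\tau y)/(\tau y))^2$. Since $1-k(y)\le\tau^2y^2$, we have $\mathbf Ek(\epsilon_1)\ge1-\alpha$. Put
$$h_0(x)=\frac{1-\alpha}{\mathbf Ek(\epsilon_1)}\,k(x_1)\qquad(x\in\mathbb R^d).$$
Under $P$ the rule $h_0(x-az)$ has coverage $1-\alpha$ for all $z$. Because the first loading always equals one, its length is the same in all models and at most $\pi/\tau$.

The function $k$ is the Fourier transform of a probability measure on $[-d\omega,d\omega]$. Apply (8) to vectors with only the first coordinate nonzero. This gives $|\mathbf Ek(\tilde\epsilon_1)-\mathbf Ek(\epsilon_1)|\le c\delta$ if $\delta\le c_0/(d\omega)$, and for larger $\delta$ that bound is trivial. So the rule is $c$-stable, and (13) completes the proof of a).

*Step 4: approximation of the optimal rule.* Let $\mathcal T$ be the set of trigonometric polynomials $h:\mathbb R^d\to[0,1]$, with arbitrary real frequencies, such that $\mathbf Eh(\epsilon)=1-\alpha$. Put
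$$B(z)=\inf_{h\in\mathcal T}\mathbf Eh(X-az).$$
We claim that $\int B(z)\,dz\le\lambda(P)$.

Let $\chi$ have coverage at least $1-\alpha$ for all $z$, and fix $z$. After multiplication by a constant in $(0,1]$, the function $h=\chi(\cdot+az,z)$ satisfies $\mathbf Eh(\epsilon)=1-\alpha$ and $\mathbf Eh(X-az)\le\mathbf E\chi(X,z)$. It can be approximated in $L_1(\mathbf P_\epsilon+\mathbf P_{X-az})$ by trigonometric polynomials with values in $[0,1]$. To see this, approximate it by a continuous $[0,1]$-valued function with compact support, extend that function with a large period, and take Fejér means. A convex combination with the constant $0$ or $1$, with a weight tending to zero, restores the value $1-\alpha$. Thus $B(z)\le\mathbf E\chi(X,z)$, which proves the claim.

The functions $z\mapsto\mathbf Eh(X-az)$, $h\in\mathcal T$, are continuous, and $C(\mathbb R)$ is a separable metric space under locally uniform convergence. So $B$ is already the infimum over a sequence $h_1,h_2,\ldots\in\mathcal T$. The functions
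$$B_N(z)=\min_{0\le i\le N}\mathbf Eh_i(X-az)$$
decrease to a limit which is at most $B$. They are dominated by the integrable function $B_0$. Given $\zeta>0$, we can therefore choose $N$ and $R$ with
$$\int B_N(z)\,dz\le\lambda(P)+\zeta\quad\text{and}\quad\int_{|z|>R}B_0(z)\,dz\le\zeta .$$
For $|z|\le R$ let $i(z)$ be the smallest index attaining $B_N(z)$, and otherwise let $i(z)=0$. The rule
$$\chi^*(x,z)=h_{i(z)}(x-az)$$
has coverage exactly $1-\alpha$ under $P$, and $\mathrm{len}(P,\chi^*)\le\lambda(P)+2\zeta$.

*Step 5: proof of b).* We show that $\chi^*$ is $C$-stable. Here $C$ denotes constants which may depend on $P$ and $\zeta$, but not on $n$, $\tilde P$ or $z$.

Choose $y$ so large that $K|t|\le y$ for every frequency $t$ occurring in $h_1,\dots,h_N$. By the assumption of b) and by continuity,
$$m_j=\min_{0\le s\le y}\ \max_{s-\omega\le u\le s}|f_j(u)|>0\qquad(j=1,\dots,d).$$
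For small $\delta$, Lemma 3 gives $H(y,c(1+y)\delta)$. Lemma 4 then gives
$$|\tilde f_j(u)-f_j(u)|\le C\delta\qquad(|u|\le y,\ j=1,\dots,d).$$
After enlarging $C$ this holds for all $\delta$. By independence of the errors, $|\mathbf Eh_i(\tilde\epsilon)-\mathbf Eh_i(\epsilon)|\le C\delta$ for $1\le i\le N$. For $i=0$ this was shown in Step 3. The $h_i$ are Lipschitz and $|\tilde a-a|\le c\delta$, so
$$|\mathrm{cp}(\tilde P,\chi^*,z)-(1-\alpha)|=\big|\mathbf Eh_{i(z)}\big(\tilde\epsilon+(\tilde a-a)z\big)-\mathbf Eh_{i(z)}(\epsilon)\big|\le C(1+|z|)\delta .$$

Let $\tilde X$ be the manifest vector under $\tilde P$. Up to a term which is the same in all models, $\mathrm{len}(\tilde P,\chi^*)$ equals
$$\int_{-R}^R\mathbf E\,(h_{i(z)}-h_0)(\tilde X-az)\,dz .$$
Each $h_i$ is the Fourier transform of a finite complex measure with compact support. By the first term of $\rho$, replacing $\tilde X$ by $X$ changes the integrand by at most $C\delta$.

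Hence $\chi^*$ is $C$-stable. By (13), and since $r_n(P)\to0$ in probability, we have $\mathrm{len}(P,\chi_n)\le\lambda(P)+3\zeta$ with probability tending to one. As $\zeta$ was arbitrary, b) follows. □
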